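# Prediction horizon and phase coherence of noisy feed-forward sequence generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feed-forward network with $N$ inputs generates a time series when its output, corrupted by additive noise, is fed back to its input. We determine how long the best such network can follow a smooth quasi-periodic signal of attractor dimension $d$. The number of hidden units and the choice of initial state are unrestricted. For almost every frequency vector, and a fixed mean-square error $W^2$ below the power of the weakest fundamental tone, the horizon is $\exp[(1+2/d)\,\mathcal C(W)N+o(N)]$. Here $\mathcal C(W)$ is the Shannon capacity of the noise at power $W^2$, and the noise is i.i.d. with a bounded density and sub-Gaussian tails. For Gaussian noise we also find the optimal trade-off between the width $W$ of the attractor, measured over $N$ steps, and the phase coherence time. If $W$ is bounded and $NW^2/\log\log N\to\infty$, this time is $[q^{2/d}(N+q)]^{1+o(1)}$, where $q=N^{d/2}e^{N\mathcal C(W)}$. The upper bounds hold for every architecture, and two-layer networks attain them.

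## I. INTRODUCTION

A neural network trained on a time series makes long-term predictions by feeding its output back to its input. With additive noise, this mode of operation follows the dynamic rule

$$
S_t=O_t+\eta_t,\qquad O_t=F(S_{t-N},\dots,S_{t-1}), \tag{1}
$$

where $F$ is the function computed by the network, $O_t$ is its output and $\eta_t$ is the noise. The system (1) is called a sequence generator. Its only memory is a window of $N$ noisy numbers, all of which are replaced every $N$ steps. We ask how long it can nevertheless stay in step with a prescribed signal.

Let us recall what is known about the model. Without noise, perceptrons and multi-layer networks produce quasi-periodic sequences, with an attractor dimension related to the number of hidden units [1]. Priel, Kanter and Kessler [2] added noise. From simulations and scaling arguments they found that the dimension survives, that the attractor of a perceptron acquires a width of order $N^{-1/2}$, and that its phase diffuses with a coefficient of order $N^{-2}$ under the rule (1). They expected similar behaviour in multi-layer networks. Their aim was to relate the architecture to the quality of long-term prediction, but their analysis concerns particular weights. It leaves open which limitations are shared by all networks.

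We show that width, dimension and coherence time are tied together by one law, which has a simple interpretation. A window in an attractor of width $W$ can hold about

$$
q=N^{d/2}e^{N\mathcal C(W)} \tag{2}
$$

distinguishable states. The first factor counts positions along the attractor, and the second counts messages that can be written across it. These states represent phases with a resolution $q^{-1/d}$. A suitable clock commits a rounding error only about once in $N+q$ steps, and the errors add as in a random walk. The phase is therefore lost after about $q^{2/d}(N+q)$ steps.

Related limits have been studied in other models. Burak and Fiete [3] bounded the diffusion along a continuous attractor of spiking neurons by a Fisher information; see also [4]. The benefit of error-correcting codes for representing and storing analog variables was pointed out in [5]. For Markov chains, the coherence of an oscillation is limited by the number of states [6,7], and a recent extension treats several simultaneous rhythms [8]. The generator (1) has a continuum of states and an arbitrary update rule, so these bounds do not apply to it. To our knowledge its optimal horizon has not been determined before.

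Section II defines the quantities of interest. In Section III we bound the phase diffusion of an arbitrary generator with Gaussian noise, at every finite $N$ (Theorem 1). For $d\le2$ and badly approximable frequencies, no architecture of width $O(N^{-1/2})$ improves on the $N^{-2}$ scaling reported in [2].

Section IV states the two sharp laws and proves their upper bounds. Both assume a smooth signal containing all $d$ fundamental tones, and both hold for almost every frequency vector. Theorem 2 gives the coherence time described above, for Gaussian noise and bounded widths with $NW^2\gg\log\log N$. Theorem 3 gives the horizon $\exp[(1+2/d)\mathcal C(W)N+o(N)]$ at a fixed mean-square error below the power of the weakest fundamental tone. It covers sub-Gaussian noise with a bounded density, including the uniform noise simulated in [2].

In Section V we construct two-layer networks, of unrestricted size and with a prepared initial window, that attain both laws. Section VI contains a discussion.

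## II. PRELIMINARIES

The noise terms $\eta_t$ are independent copies of a variable $\eta$ with mean zero, variance $\sigma^2$ and a bounded density $f$. We assume $P(|\eta|>y)\le Ce^{-cy^2}$.

A *generator* consists of a Borel function $F:\mathbb R^N\to\mathbb R$ and an initial window $X_0$, possibly random, independent of $\eta_1,\eta_2,\dots$. The windows $X_t=(S_{t-N+1},\dots,S_t)$ form a Markov chain. We denote its history by $\mathcal F_t$, and the expectation for the chain started at $x$ by $E_x$. A *two-layer network* is a function

$$
F(x)=A\tanh\Big(\sum_{j=1}^{J}a_j\tanh(\vec J_j\cdot x+b_j)\Big), \tag{3}
$$

with any finite number $J$ of hidden units.

Phases belong to the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $[\theta]$ for the representative of $\theta$ in $[-\frac12,\frac12)^d$, and $\|\theta\|$ for its Euclidean length. The clean signal is $u(t\omega)$, where $\omega\in\mathbb T^d$ and $u:\mathbb T^d\to\mathbb R$ is a fixed $C^2$ function. We assume throughout that all fundamental tones are present:

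$$
\hat u_\mu=\int u(\theta)e^{-2\pi\mathrm i\theta_\mu}\,d\theta\ne0,\qquad \mu=1,\dots,d .
$$

An example is $u(\theta)=\sum_\mu\tanh(A_\mu\cos2\pi\theta_\mu)$ with all $A_\mu\neq0$. The clean attractor consists of the vectors

$$
U(\theta)=\big(u(\theta+\omega),\dots,u(\theta+N\omega)\big).
$$

Put $\psi(k)=\min_{1\le n\le k}\|n\omega\|$. We call $\omega$ *typical* if, for some $c>0$ and $\kappa\ge0$,

$$
\psi(k)\ge c\,k^{-1/d}(\log 2k)^{-\kappa}\qquad\text{for all }k\ge1. \tag{4}
$$

By the Borel–Cantelli lemma, almost every $\omega$ satisfies (4) with $\kappa=2$. The vectors with $\kappa=0$, such as the golden mean for $d=1$, are called badly approximable.

We use two measures of performance. The *horizon* $T_{\rm h}(N,W)$ is the supremum of the times $T$ for which some generator satisfies

$$
\frac1T\sum_{t=1}^T E\big(O_t-u(t\omega)\big)^2\le W^2 . \tag{5}
$$

The second measure separates broadening from phase diffusion. A *phase readout* is any Borel map $\Theta:\mathbb R^N\to\mathbb T^d$. Write $\Theta_t=\Theta(X_t)$ and $\mathbf O_t=(O_{t+1},\dots,O_{t+N})$. The generator has *width at most $W$* at time $t$ if

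$$
\frac1N\,E\,|\mathbf O_t-U(\Theta_t)|^2\le W^2 . \tag{6}
$$

Thus the width is measured in embedding dimension $N$, whereas the simulations of [2] use a two-dimensional embedding. As in [2], we follow the accumulated phase error

$$
\Delta_t=\sum_{r=1}^t[\Theta_r-\Theta_{r-1}-\omega].
$$

Fix a tolerance $\varepsilon\in(0,1]$. The *coherence time* $T_{\rm c}(N,W)$ is the supremum of the times $T$ for which some generator and readout satisfy both (6) and $E|\Delta_t|^2\le\varepsilon$ for all $0\le t\le T$.

Let $h$ denote differential entropy, with natural logarithms. The capacity of the noise is

$$
\mathcal C(W)=\sup\{h(V+\eta)-h(\eta):\ V\text{ independent of }\eta,\ EV^2\le W^2\}.
$$

It is finite, nondecreasing and concave in $W^2$, and it is positive and continuous for $W>0$. For Gaussian noise, $\mathcal C(W)=\frac12\log(1+W^2/\sigma^2)$; see [9]. We set $I=N\mathcal C(W)$, so that $q=N^{d/2}e^I$. The letters $c,C$ denote positive constants that depend neither on $N$ nor on the generator.

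We need two facts about the rotation. The first rests on a standard transference argument.

**Lemma 1.** *Let $\omega$ be typical.*

*(i) There is a constant $\kappa'>0$ with the following property for all large $k$. Put $\rho=k^{-1/d}(\log k)^{\kappa'}$. For every $\theta$ there is a random integer $0\le n<k$ with $E[n\omega-\theta]=0$ and $\|n\omega-\theta\|\le\rho$. We call $n$ a rounding of $\theta$.*

*(ii) For all large $H$ and all $\theta,\theta'$,*

$$
\sum_{t=1}^H\big(u(\theta+t\omega)-u(\theta'+t\omega)\big)^2\ge cH\|\theta-\theta'\|^2 .
$$

*Proof.* (i) Set $K=k/(\log k)^{\kappa d+1}$ and $r=c_1K^{-1/d}(\log k)^{-\kappa}$. If $c_1$ is small, (4) shows that the lattice

$$
\{(n/K,\ (n\omega-z)/r):\ n\in\mathbb Z,\ z\in\mathbb Z^d\}
$$

has no nonzero vector of maximum norm less than 1. Its covolume is $v=1/(Kr^d)=O((\log k)^{\kappa d})$. By Minkowski's second theorem [10], the product of its successive minima in this norm is at most $v$. It therefore contains $d+1$ independent vectors of norm at most $v$, and every point of $\mathbb R^{d+1}$ is within $dv$ of it.

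Applied to the point $(dv,\theta/r)$, this gives an integer $0\le n\le2dvK<k$ such that every coordinate of $[n\omega-\theta]$ is at most $r'=dvr$ in modulus. Now approximate in this way each of the points $\theta+2r's$, $s\in\{\pm1\}^d$. We obtain a displacement from $\theta$ in each open orthant, of length at most $3\sqrt d\,r'\le\rho$ for a suitable $\kappa'$. No hyperplane separates these displacements from the origin, so a convex combination of them vanishes.

(ii) By (i) the orbit of $\omega$ is dense, so the rotation is uniquely ergodic. The functions $(u(\cdot+y)-u)^2/|y|^2$, for $0\ne y\in[-\frac12,\frac12)^d$, are uniformly bounded and uniformly Lipschitz. Their averages along orbits thus converge to their integrals, uniformly in $y$ and in the starting point. By Parseval's identity each integral is at least $16\min_\mu|\hat u_\mu|^2$. ∎

## III. PROPERTIES OF AN ARBITRARY GENERATOR

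This section compares two estimates of the information that one window passes to the next. A small width makes this information small. Slow phase diffusion makes it large, because the window then tells many different times apart.

Let $\tau$ be a random time with finitely many values, independent of the process, and set

$$
\mathcal I_\tau=h(X_{\tau+N})-Nh(\eta).
$$

This is the mutual information between $X_\tau$ and $X_{\tau+N}$.

### A. Broadening and information

The first estimate adapts Shannon's argument that feedback does not increase capacity [11].

**Lemma 2.** *Let $\vartheta\in\mathbb T^d$ be a function of $(\tau,X_\tau)$, and suppose $E|\mathbf O_\tau-U(\vartheta)|^2\le NW^2$. Then*

$$
\mathcal I_\tau\le d\log N+N\mathcal C(W+C/N). \tag{7}
$$

*For Gaussian noise,*

$$
\mathcal I_\tau\le\log q+C. \tag{8}
$$

*The constants depend only on $u$, $d$ and $\sigma$.*

*Proof.* Round $\vartheta$ to a point $\hat\vartheta$ of the regular grid with $N^d$ points. The variable $V_j=O_{\tau+j}-u(\hat\vartheta+j\omega)$ is independent of $\eta_{\tau+j}$, and the average of $EV_j^2$ over $1\le j\le N$ is at most $(W+C/N)^2$. Moreover,

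$$
h(X_{\tau+N})\le d\log N+h(X_{\tau+N}\mid\hat\vartheta)\le d\log N+\sum_{j=1}^N h(V_j+\eta_{\tau+j}).
$$

Concavity of the capacity gives (7).

For (8), let $v=\sigma^2+W^2$. Let $\nu_0$ be the mixture, over uniform $\theta$, of the Gaussian densities with mean $U(\theta)$ and covariance $v$ times the identity. Restrict the mixture to $\theta=\vartheta+y$, with $y$ in the centred cube of side $N^{-1/2}$, and write $\langle\cdot\rangle$ for the average over this cube. Jensen's inequality gives

$$
-\log\nu_0(x)\le\frac d2\log N+\frac N2\log(2\pi v)+\frac{\langle|x-U(\vartheta+y)|^2\rangle}{2v}.
$$

Since $u$ is $C^2$ and $\langle y\rangle=0$,

$$
|\langle U(\vartheta+y)-U(\vartheta)\rangle|\le CN^{-1/2},\qquad \langle|U(\vartheta+y)-U(\vartheta)|^2\rangle\le C.
$$

Each noise term is independent of the corresponding output and of $\vartheta$. Hence

$$
E\langle|X_{\tau+N}-U(\vartheta+y)|^2\rangle\le N\sigma^2+NW^2+C(W+1).
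$$

Now use $h(X_{\tau+N})\le-E\log\nu_0(X_{\tau+N})$, and note that $(W+1)/v$ is bounded uniformly in $W$. ∎

The second estimate goes in the opposite direction.

**Lemma 3.** *Let $\tau$ be uniform on $\{s+1,\dots,s+k\}$, with $\psi(k)>0$ and $\mathcal I_\tau<\infty$. Suppose that a Borel map $\Psi:\mathbb R^N\to\mathbb T^d$ satisfies*

$$
E\|\Psi(X_{s+j})-\Psi(X_s)-j\omega\|^2\le\beta\qquad(0\le j\le N+k). \tag{9}
$$

*Then $\log k\le\mathcal I_\tau+\beta/\psi(k)^2+C$, with $C$ depending only on $d$.*

*Proof.* Let $\nu$ be the density of $Y=X_{\tau+N}$. For $1\le j\le k$ define

$$
\phi_j(y)=\exp\Big(-\frac{\|\Psi(y)-\Psi(X_s)-(N+j)\omega\|^2}{\psi(k)^2}\Big),\qquad a_j=\int\phi_j\nu .
$$

The points $j\omega$ are $\psi(k)$-separated. Therefore $\sum_j\phi_j\le C$, and so $\sum_ja_j\le C$. With $J=\tau-s$, Jensen's inequality gives $-E\log a_J\ge\log(k/C)$.

Given $\tau$ and the history up to $\tau$, the vector $Y$ has a density $p$ with $p(Y)=\prod_{j=1}^Nf(\eta_{\tau+j})$. Thus $E\log(p(Y)/\nu(Y))=\mathcal I_\tau$. Under the same conditioning, $\phi_J\nu/a_J$ is a fixed probability density. A second use of Jensen's inequality yields

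$$
0\ge E\log\frac{\phi_J(Y)\nu(Y)}{a_J\,p(Y)}\ge-\frac{\beta}{\psi(k)^2}+\log\frac kC-\mathcal I_\tau .\qquad ∎
$$

### B. Phase diffusion

**Theorem 1.** *Let the noise be Gaussian. There is a constant $C_0=C_0(u,d,\sigma)$ such that the following holds for all $N$, $W$ and $\omega$, with $k=\lceil C_0q\rceil$. If a generator and a readout satisfy (6) for $0\le t\le T$, where $T\ge2(N+k)$, then*

$$
\max_{t\le T}E|\Delta_t|^2\ \ge\ \frac{\psi(k)^2}{192\,(N+k)}\;T . \tag{10}
$$

*In particular, if (6) holds at all times, the diffusion coefficient $D=\limsup_t E|\Delta_t|^2/t$ is at least $\psi(k)^2/(192(N+k))$.*

*Proof.* We may assume $\psi(k)>0$. The readout may fluctuate strongly over short times, so we first correct it by the averaging device used in martingale approximation [12]. Denote the left side of (10) by $A^2$, and let $M=\lfloor T/2\rfloor$ and $n=N+k\le M$. Define

$$
\chi(x)=\frac1M\sum_{m=0}^{M-1}E_x\Delta_m,\qquad \Psi=\Theta+\chi \pmod 1 .
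$$

By the Markov property, for $t\le M$,

$$
Z_t:=\Delta_t+\chi(X_t)=\frac1M\sum_{m=0}^{M-1}E[\Delta_{t+m}\mid\mathcal F_t],
$$

$$
E[Z_{t+1}-Z_t\mid\mathcal F_t]=\frac1M E[\Delta_{t+M}-\Delta_t\mid\mathcal F_t].
$$

These two quantities have $L^2$ norms at most $A$ and $2A/M$, respectively. The martingale part $R_t$ of $Z_t-Z_0$ therefore satisfies $E|R_M|^2\le16A^2$.

The interval $[0,M]$ contains at least $M/(2n)$ non-overlapping intervals of length $n$. Martingale increments are orthogonal, so one of these intervals, $[s,s+n]$, has $E|R_{s+n}-R_s|^2\le32A^2n/M$. For $j\le n$ it follows that

$$
\big(E|Z_{s+j}-Z_s|^2\big)^{1/2}\le A\sqrt{32n/M}+2An/M\le8A\sqrt{n/M}.
$$

Modulo 1, $Z_{s+j}-Z_s$ equals $\Psi(X_{s+j})-\Psi(X_s)-j\omega$. Hence (9) holds with $\beta=64A^2n/M$. Lemma 3, together with (8) for $\vartheta=\Theta_\tau$, gives

$$
\log(k/q)\le C+\frac{64A^2n}{M\psi(k)^2}.
$$

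Take $C_0=e^{C+1}$ and use $M\ge T/3$. ∎

Consider the regime $W=O(N^{-1/2})$, in which $k=O(N^{d/2})$. For $d\le2$ and badly approximable $\omega$, Theorem 1 gives

$$
D\ge c/N^2 \tag{11}
$$

for every architecture. For any fixed $\alpha>0$ and each $N$, the same bound holds with $c=c(\alpha)$ for all $\omega$ outside a set of measure $\alpha$. Indeed, the set where $\psi(k)<\frac12(\alpha/k)^{1/d}$ has measure at most $\alpha$.

## IV. ATTRACTOR DIMENSION AND THE OPTIMAL TIMES

We now state the two sharp laws and prove their upper bounds. Both lower bounds follow from the Proposition of Section V.

### A. Coherence time

**Theorem 2.** *Let $\omega$ be typical and the noise Gaussian. Let $W=W_N$ be bounded, with $NW^2/\log\log N\to\infty$. Then, as $N\to\infty$,*

$$
T_{\rm c}(N,W)=q^{2/d}\,(N+q)\,e^{o(I)} . \tag{12}
$$

*The same holds if only two-layer networks are admitted.*

*Proof of the upper bound.* Theorem 1 gives $T_{\rm c}\le(N+k)\max\{2,192/\psi(k)^2\}$. By (4), this is at most $Cq^{2/d}(N+q)(\log q)^{2\kappa}$. Since $I$ is of order $NW^2$, we have $\log\log q=o(I)$. ∎

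For example, take $W^2=\alpha\sigma^2(\log N)/N$ with $\alpha>0$ fixed. Then

$$
\frac{\log T_{\rm c}}{\log N}\longrightarrow1+\frac\alpha d+\max\Big\{1,\frac{d+\alpha}2\Big\}.
$$

For $d=1$ the exponent changes from $2+\alpha$ to $\frac32(1+\alpha)$ at $\alpha=1$. As $\alpha\to0$, the exponent tends to 2 for $d\le2$, but to $1+d/2$ for $d\ge3$.

### B. Prediction horizon

The next result involves no phase readout.

**Theorem 3.** *Let $\omega$ be typical and the noise as in Section II. Fix $W$ with $0<W^2<2\min_\mu|\hat u_\mu|^2$. Then*

$$
\lim_{N\to\infty}\frac1N\log T_{\rm h}(N,W)=\Big(1+\frac2d\Big)\,\mathcal C(W). \tag{13}
$$

*The same holds if only two-layer networks are admitted.*

For a sinusoid $u=A\cos2\pi\theta$ in Gaussian noise, the horizon is thus

$$
(1+W^2/\sigma^2)^{3N/2+o(N)}\qquad\text{for }0<W^2<A^2/2 .
$$

The threshold cannot be raised in this case. If $W^2>A^2/2$, the zero output satisfies (5) for all large $T$.

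*Proof of the upper bound.* Suppose (5) holds, and write $e_t=O_t-u(t\omega)$. Fix $W<W_1<W_2$ with $W_1^2<2\min_\mu|\hat u_\mu|^2$. Put

$$
k=\lceil N^{d+1}e^{N\mathcal C(W_2)}\rceil,\qquad n=N+k .
$$

We shall show that $T\le\max\{Nn,\,2n/\psi(k)^2\}$ for large $N$. By (4), the upper bound then follows on letting $W_2\downarrow W$.

Assume $T\ge Nn$, and round $T$ down to a multiple $Kn$ of $n$. Then $K\ge N$, and (5) holds with $W^2+o(1)$ on the right.

The error may be distributed unevenly over times and histories. We first find a history after which both the short-term and the long-term errors are small. Let $z_t\in\mathbb C^d$ have components $e^{-2\pi\mathrm it\omega_\mu}$. The martingale

$$
R_t=E\Big[\frac1T\sum_{r=1}^Tz_rO_r\ \Big|\ \mathcal F_t\Big]
$$

satisfies $E|R_T|^2\le C$. For $0\le a<K$ define the cost

$$
\Gamma_a=E\Big[\frac1n\sum_{an<r\le(a+1)n}e_r^2+\lambda K|R_{(a+1)n}-R_{an}|^2\ \Big|\ \mathcal F_{an}\Big].
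$$

For sufficiently small constants $\lambda,\gamma>0$ we have $\sum_aE\Gamma_a\le K(W_1^2-\gamma)$. Set

$$
V_a=E\Big[\sum_{a\le a'<K}(\Gamma_{a'}-W_1^2)\ \Big|\ \mathcal F_{an}\Big].
$$

Then $EV_0\le-\gamma K$ and $V_K=0$. Let $a$ be the last index for which $V_a\le-\gamma K$ with positive probability, and put $s=an$. Almost surely on this event,

$$
\Gamma_a\le W_1^2,\qquad T-s\ge\gamma T/W_1^2,\qquad \sum_{s<r\le T}E[e_r^2\mid\mathcal F_s]\le W_1^2(T-s). \tag{14}
$$

The first inequality follows from $\Gamma_a-W_1^2=V_a-E[V_{a+1}\mid\mathcal F_s]$ and the choice of $a$. The second follows from $V_a\ge-(K-a)W_1^2$, and the third from $V_a\le0$.

Fix such a history, and write $E'$ for the expectation conditional on it. The subsequent process is again a generator, so Lemmas 2 and 3 apply to it.

We next construct a phase. Let $M=T-s-n$ and

$$
g(x)=\frac1T\sum_{m=1}^Mz_m\,E_xO_m ,
$$

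with $g=0$ wherever these expectations do not exist. Products of vectors below are taken componentwise. For $s\le t\le s+n$, the difference between $R_t-T^{-1}\sum_{r\le s}z_rO_r$ and $z_tg(X_t)$ consists of $n$ terms of the form $T^{-1}z_rE[O_r\mid\mathcal F_t]$ with $s<r\le T$. By (14) and the Cauchy–Schwarz inequality, its mean square is at most $Cn/T=C/K$. Since also $E'|R_t-R_s|^2\le W_1^2/(\lambda K)$, we obtain

$$
E'|z_jg(X_{s+j})-g(X_s)|^2\le C/K\qquad(0\le j\le n). \tag{15}
$$

By unique ergodicity, component $\mu$ of $z_sg(X_s)$ equals

$$
\frac MT\Big(\hat u_\mu+o(1)+\frac1M\sum_{s<r\le s+M}e^{-2\pi\mathrm ir\omega_\mu}E'e_r\Big).
$$

The numbers $E'e_r$ are real, and the average of $\cos^2(2\pi r\omega_\mu+\varphi)$ tends to $\frac12$ uniformly in $\varphi$. By (14) and the Cauchy–Schwarz inequality, the last term in the bracket has modulus at most $W_1/\sqrt2+o(1)$. Hence $|g_\mu(X_s)|\ge c$.

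Put $\Psi_\mu=(\arg g_\mu)/2\pi$, with $\arg0=0$. The angle between complex numbers $y$ and $y_0\ne0$ is at most $\pi|y-y_0|/|y_0|$. Thus (15) implies (9) with $\beta=C/K$.

Finally, take $\tau$ as in Lemma 3 and $\vartheta=\tau\omega$. The bound on $\Gamma_a$ gives

$$
E'|\mathbf O_\tau-U(\vartheta)|^2\le NW_1^2\,n/k .
$$

Since $n/k\to1$, (7) yields $\mathcal I_\tau\le d\log N+N\mathcal C(W_2)\le\log k-\log N$ for large $N$. Lemma 3 now reads $\log N\le C+C/(K\psi(k)^2)$. It forces $K\le\psi(k)^{-2}$ for large $N$, as required. ∎

## V. A GENERATOR THAT ATTAINS THE BOUNDS

The lower bounds in Theorems 2 and 3 follow from the next statement on letting $\delta\downarrow0$.

**Proposition.** *Let $\omega$ be typical and fix $0<\delta<1/8$. Suppose that either*

*(a) the noise and $W$ are as in Theorem 2, or*

*(b) the noise is as in Section II and $W>0$ is fixed.*

*For all large $N$ there are a two-layer network, an initial window, a readout and a time*

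$$
T_0\ge q^{2/d}(N+q)e^{-13\delta I}
$$

*such that (6) and $E|\Delta_t|^2\le\varepsilon$ hold for $0\le t\le T_0$. In case (b), also $E(O_t-u(t\omega))^2\le W^2$ for $1\le t\le T_0$.*

The generator runs a counter whose occasional resets have no mean effect on the phase. For $d=1$ this resembles the branching cycles found on the boundary of the Karpelevich region [6]. The counter is written into the signal with a random code, analysed by Shannon's method [11].

Such a code makes errors far too often to last until $T_0$. However, the generator is both sender and receiver, so it can detect a coming error and repair it by a loud message. Rare high-power retransmission is a known device in feedback communication [13]. Here it has to work inside a sliding window, with no other memory and no external timing.

### A. A simplified model

We first give the generator an auxiliary source of randomness. Let $\xi_t$ be independent uniform *labels* in $[0,1)$, independent of the noise. When computing $O_{t+1}$, the generator may use the pairs

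$$
(S_r,\xi_{r+1}),\qquad t-N<r\le t. \tag{16}
$$

The labels will be removed in Section V D. Set

$$
\ell=\log q,\qquad k=\lceil qe^{-4\delta I}\rceil,\qquad p=\min\{1,\ell^2/N\},\qquad H=\lceil(1-\delta)N\rceil,
$$

$$
L=\lceil\ell\rceil,\qquad m=1+\Big\lceil\frac{\log(2k+N)}{\log L}\Big\rceil,\qquad T_0=\Big\lfloor\frac{N+k}{\ell^3\rho^2}\Big\rfloor ,
$$

where $\rho$ is given by Lemma 1 for this $k$. In both cases $\ell=O(N)$, and every fixed power of $\ell$ is $e^{o(I)}$. Consequently, for large $N$, the time $T_0$ has the required size, and

$$
m=O(\ell/\log\ell)=o(N),\qquad N\rho^2\le e^{-I/d},\qquad N\le T_0\le e^{C\ell}. \tag{17}
$$

Choose a random *letter* $w$, independent of $\eta$, with

$$
Ew^2\le(1-\delta/2)W^2,\qquad h(w+\eta)-h(\eta)\ge(1-\delta)\mathcal C(W). \tag{18}
$$

In case (a) we take $w$ centred Gaussian with variance $P=(1-\delta/2)W^2$. In case (b) we take $w$ bounded, with a law independent of $N$. This is possible by concavity of the capacity followed by truncation, since mutual information is lower semicontinuous under weak convergence [9].

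From each label $\xi_t$ we extract three independent objects: a *mark*, present with probability $p$; a random seed; and independent copies $w_t(0),w_t(1),\dots$ of $w$. We now define an *ideal process* for all $t>-N$, with noise and labels supplied at all these times.

**The counter.** Start from an integer $0\le n_{-N}<k$ with $\|n_{-N}\omega+N\omega\|\le\rho$. Put $n_t=n_{t-1}+1$, unless $t$ is marked and $n_{t-1}+1\ge2k$. In that event the counter is *reset*: $n_t$ is a rounding of $(n_{t-1}+1)\omega$, drawn with the seed. The phase is $\theta_t=n_t\omega$. Note that $n_a<2k$ at every marked time $a$.

**The quiet signal.** Put $Y_t=u(\theta_t)+w_t(n_t)+\eta_t$.

**The decoder.** Every marked time $a$ opens a *block* $a+1,\dots,a+H$; blocks may overlap. For $0\le i<2k$, let $n^i_t$ be the counter started from the value $i$ at time $a$ and run with the same marks and seeds. The decoder selects the smallest $i$ that maximizes

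$$
\prod_{t=a+1}^{a+H}f\big(Y_t-u(n^i_t\omega)-w_t(n^i_t)\big).
$$

The block *fails* if $n^i_{a+H}\ne n_{a+H}$ for the selected $i$.

**The loud signal.** A *message dated $s$* is sent if a block ending at $s$ fails and no message has a date in $(s-m,s)$. It consists of the start symbol $b_{s+1}=L$, followed by the last $m-1$ digits $b_{s+2},\dots,b_{s+m}$ of $n_s$ in base $L$. Messages do not overlap, and $b_t=0$ outside them.

The ideal process is

$$
O_t=u(\theta_t)+w_t(n_t)+Lb_t,\qquad S_t=Y_t+Lb_t . \tag{19}
$$

### B. Decoding errors

**Lemma 4.** *For large $N$, the probability that the block opened at $a$ fails, given that $a$ is marked, is at most $e^{-cI}$.*

*Proof.* Condition on all marks and seeds, which fixes all the counters. Call $i$ a *rival* if $n^i_{a+H}\ne n_{a+H}$. Counters that meet stay together, so a rival differs from the true counter throughout the block. Its letters are therefore independent of the true letters and of the noise.

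Let $Y$, $v$ and $v^i$ be the vectors with components $Y_t$, $u(n_t\omega)$ and $u(n^i_t\omega)$ over the block. Let $g(y)=Ef(y-w)$ be the density of $w+\eta$, and let $f_H,g_H$ be the $H$-fold product densities. Put

$$
\Lambda=\frac{f_H(\eta_{a+1},\dots,\eta_{a+H})}{g_H(Y-v)},\qquad Q_i=\frac{g_H(Y-v^i)}{g_H(Y-v)},\qquad \gamma=(1-3\delta)I .
$$

The variable $\log\Lambda$ is a sum of $H$ i.i.d. terms, and $E\log\Lambda\ge(1-2\delta)I$ by (18). We claim that

$$
P(\log\Lambda<\gamma)\le e^{-cI}. \tag{20}
$$

In case (b), each term $\zeta$ has a fixed integrable law with $Ee^{-\zeta}\le1$, so (20) is Chernoff's bound. In case (a), a centred term has the law of $rZZ'$, where $Z,Z'$ are independent standard Gaussians and $r^2=P/(\sigma^2+P)\le2I/N$. For $0\le y\le\frac12$,

$$
Ee^{-yrZZ'}=(1-y^2r^2)^{-1/2}\le e^{y^2r^2}.
$$

The choice $y=\delta/4$ gives (20) with $c=\delta^2/8$.

Averaged over its own letters, the score of a rival $i$ is $g_H(Y-v^i)$. Condition on the true letters and the noise, with $\Lambda\ge e^\gamma$. By Markov's inequality, the rival reaches the true score with probability at most $\min\{1,e^{-\gamma}Q_i\}$. Hence

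$$
P(\text{failure})\le e^{-cI}+\sum_{\text{rivals }i}E\min\{1,e^{-\gamma}Q_i\}. \tag{21}
$$

Since $EQ_i\le1$, every summand is at most $e^{-\gamma}$. In case (b) the sum is at most $2ke^{-\gamma}\le4N^{d/2}e^{-\delta I}$, which suffices.

In case (a) the factor $N^{d/2}$ must be removed, using the information carried by the signal itself. Call $i$ *near* if $\|i\omega-\theta_a\|\le\ell N^{-1/2}$. By (4), the number of near candidates is at most

$$
\big(1+2\ell N^{-1/2}/\psi(2k)\big)^d\le\ell^{C}kN^{-d/2}.
$$

They contribute at most $2\ell^Ce^{-\delta I}$ to (21).

The expected number of marks in the block is at most $\ell^2$. Except with probability $e^{-c\ell^3}$, there are at most $\ell^3$ of them. Every candidate phase then stays within $\ell^3\rho=o(N^{-1/2})$ of a free rotation. If $i$ is not near, Lemma 1(ii) gives $|v^i-v|\ge c\ell$, and its summand is at most

$$
E\sqrt{Q_i}=\exp\Big(-\frac{|v^i-v|^2}{8(\sigma^2+P)}\Big)\le e^{-c\ell^2}.
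$$

There are at most $2k\le4e^\ell$ such terms, and $\ell\ge I$. Averaging over marks and seeds completes the proof. ∎

### C. Width and phase error

The jumps $[\theta_t-\theta_{t-1}-\omega]$ are martingale differences of length at most $\rho$, and they vanish except at resets. Resets occur only at marks and are more than $k$ steps apart. Their expected number in any $t$ consecutive steps is therefore at most

$$
1+t\min\{p,1/k\}\le1+\frac{2t\ell^2}{N+k}.
$$

The sum of the jumps over these steps has mean square at most

$$
\rho^2\Big(1+\frac{2t\ell^2}{N+k}\Big). \tag{22}
$$

By (17) and the definition of $T_0$, this is $o(1/N)$ for $t\le N$ and $o(1)$ for $t\le2T_0$.

A nonzero $b_t$ requires a failed block ending at one of the preceding $m$ times. Lemma 4 gives

$$
E(Lb_t)^2\le L^4mp\,e^{-cI}=o(1/N).
$$

Combining this with (18), (19) and (22), we obtain, uniformly for $t\ge0$ and $1\le j\le N$,

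$$
\Big(E\big(O_{t+j}-u(\theta_t+j\omega)\big)^2\Big)^{1/2}\le\sqrt{1-\delta/2}\;W+o(N^{-1/2}).
$$

Since $NW^2\to\infty$, the ideal process, with phase $\theta_t$, satisfies (6) with $(1-\delta/4)W^2$ on the right. Its accumulated phase error has mean square $o(1)$ up to time $T_0$. The choice of $n_{-N}$ also gives $E\|\theta_t-t\omega\|^2=o(1)$ up to that time. In case (b) it follows that $E(O_t-u(t\omega))^2\le(1-\delta/4)W^2$ for $1\le t\le T_0$.

### B′. Computation from the window

We must check that the ideal process needs no memory beyond (16). Let $\mathcal G$ be the event that, in the time range $(-N,T_0+N]$, both of the following hold:

- all the numbers $|\eta_t|$ and $|w_t(n_t)|$ are at most $L/5$;
- every interval of $\lceil\delta N/2\rceil$ consecutive times contains a mark.

By (17) and a union bound, $P(\mathcal G^c)\le e^{-c\ell^2}$. On $\mathcal G$, for large $N$, we have $|Y_t|<L/2$, $|O_t|\le2L^2$ and $n_t<2k+N$. In particular, a message contains the full value of the counter.

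**Lemma 5.** *There are Borel functions of the data (16), the same for all $t$, that equal $\theta_t$ and $O_{t+1}$ on $\mathcal G$ for $0\le t<T_0+N$.*

*Proof.* The integer nearest to $S_r/L$ is $b_r$. Thus both $b_r$ and $Y_r$ are known throughout the window.

Let $a$ be the last marked time with $a\le t-H-m$, and put $s=a+H\le t-m$. On $\mathcal G$ we have $a>t-N+1$, because $m=o(N)$. If some message has a date in $(s-m,s]$, it lies entirely in the window, is recognized by its start symbol, and gives the counter at that date. If there is no such message, the block ending at $s$ did not fail, and the decoder gives $n_s$. In either case the labels then determine $n_s,\dots,n_{t+1}$ and the letter $w_{t+1}(n_{t+1})$.

It remains to find $b_{t+1}$. If a message has a date $s'\in(t-m,t)$, its start symbol is visible, and $b_{t+1}$ is a specified digit of $n_{s'}$. This value is known, since $s'>s$. Otherwise $b_{t+1}=L$ if a block ending at $t$ fails, and $b_{t+1}=0$ if not. Such a block lies in the window, so we can run its decoder and compare the result with the known $n_t$. ∎

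Extend these two functions by zero wherever the procedure does not apply, and clip the output to $[-2L^2,2L^2]$. Start from the window (16) of the ideal process at $t=0$. This defines a labelled generator and a readout that agree with the ideal process on $\mathcal G$. The event $\mathcal G^c$ adds at most $C(L^4+T_0^2)e^{-c\ell^2}=o(1/N)$ to the mean squares in the Proposition. All its inequalities therefore hold strictly for the labelled generator.

### D. Return to the original dynamics

From now on $N$ and $T_0$ are fixed. We have finitely many strict inequalities between expectations of bounded quantities, and these survive small perturbations. Let

$$
\varpi(\lambda)=\sup_{|y|\le\lambda}\|f(\cdot+y)-f\|_{L^1},
$$

which tends to zero with $\lambda$.

First we obtain the labels from the fine digits of the noise. Take a measure-preserving Borel bijection $y\mapsto(y',y'')$ from $[0,1)$ to $[0,1)^2$ [14]. For $\lambda>0$ define a bijection $\pi:\mathbb R\to\mathbb R\times[0,1)$ by

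$$
\pi\big(\lambda(j+y)\big)=\big(\lambda(j+y'),\,y''\big),\qquad j\in\mathbb Z,\quad 0\le y<1 .
$$

If a density is constant on each cell $[\lambda j,\lambda(j+1))$, then $\pi$ maps it to its product with the uniform density. Every translate of $f$ is within $2\varpi(\lambda)$ in $L^1$ of its cell average. Hence, for every $o\in\mathbb R$, the laws of $\pi(o+\eta)$ and $(o+\eta,\xi)$ differ by at most $4\varpi(\lambda)$ in total variation.

Define $F$ and $\Theta$ by applying $\pi$ to each input and then using the labelled rules. Define $X_0$ by applying $\pi^{-1}$ to each entry of the labelled initial window. The image under $\pi$ of the resulting process (1) can be coupled with the labelled generator so that they agree for $T_0+N$ steps, except with probability $4(T_0+N)\varpi(\lambda)$. For small $\lambda$, all the inequalities remain strict.

Finally we replace $F$ by a network. By Hornik's theorem [15], finite sums $\sum_ja_j\tanh(\vec J_j\cdot x+b_j)$ are dense in $L^1(\nu)$ for every finite Borel measure $\nu$ on $\mathbb R^N$. Take for $\nu$ the sum of the laws of $X_t$ over $0\le t<T_0+N$, and approximate the bounded function $\operatorname{artanh}(F/4L^2)$. This gives networks $\tilde F$ of the form (3), with $A=4L^2$, that converge to $F$ in $L^1(\nu)$.

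Run $\tilde F$ and $F$ from the same initial window, with the same readout. They can be coupled so that their windows separate by time $T_0+N$ with probability at most $\int\varpi(|\tilde F-F|)\,d\nu$, which tends to zero. The outputs are uniformly bounded, and their differences tend to zero in probability. All the expectations in question therefore converge, and a sufficiently close approximation satisfies the Proposition. This completes the proofs of Theorems 2 and 3. ∎

## VI. DISCUSSION

We have found how long a noisy generator with $N$ inputs can follow a quasi-periodic signal of typical frequency when the architecture is free. Broadening of the attractor, which appears in [2] as an effect of the noise, is also what allows the phase to be stored. For Gaussian noise, $d\le2$ and badly approximable frequencies, a width of order $N^{-1/2}$ forces a diffusion coefficient of at least order $N^{-2}$. A fixed tolerance allows an exponentially long horizon. Below the threshold of Theorem 3, the exponent depends on the signal only through the dimension, and on the noise only through its capacity.

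The upper bounds hold for all measurable rules, and so for every architecture and training method. The matching construction is an existence result. We do not bound its number of hidden units or the precision of its weights. It starts from a prepared window, and it uses rare large outputs, which a mean-square criterion permits. We make no claim that a perceptron attains these limits. For $NW^2=O(\log\log N)$ we have proved only the upper bound on the coherence time.

Two questions remain. One is whether networks of size polynomial in $N$ attain (13). The other is how the exponent changes when the output is confined to a fixed interval, so that loud messages are no longer available.
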